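# Strict minimality of order 2 and the size of Pareto sets under linear perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the solution set of a linearly perturbed vector optimization problem with $d+1$ criteria, without smoothness or convexity assumptions. If the feasible set in $\mathbb R^n$ and the objective are bounded, then for almost every perturbation the weak minima form a set of upper box dimension at most $2d$. They are strict minima of order 2, except at a set of values of $d$-dimensional measure zero. No dimension bound below $2d$ holds for all $n$.

We also consider problems on subsets of $\{0,\dots,K\}^n$ with one arbitrary criterion and $d$ linear criteria, whose coefficients are independent and have densities on $[-1,1]$ bounded by $\phi$. The expected number of Pareto minima is at most $(13n^2K^2\phi)^d$ for quasiconcave densities, and at most $(17n^2\phi)^d$ without quasiconcavity if $K=1$. For fixed $d$, $\phi\ge1$, and $n$ at least a constant multiple of $\log(nK\phi)$, these bounds are attained up to a factor $O(\log^{3d}(nK\phi))$. In particular, the exponent of $n$ in the smoothed number of Pareto optima is exactly $2d$.

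*Keywords:* Vector optimization; Strict local minimum; Linear perturbation; Box dimension; Smoothed analysis

## 1. Introduction

The size of the solution set is a basic question in vector optimization, since it decides whether that set can be enumerated or approximated. For smooth nondegenerate problems with $d+1$ criteria one expects a set of dimension $d$. Generic descriptions have been given by Wan [16] for smooth problems and by Ichiki [9] for linear perturbations of strongly convex ones. Drusvyatskiy, Ioffe and Lewis [5] prove generic quadratic growth for scalar semialgebraic problems. All these results rely on the regularity of the data.

For discrete feasible sets the question has been studied in smoothed analysis. There the feasible set lies in $\{0,\dots,K\}^n$, one criterion is arbitrary, and the other $d$ are linear, with independent coefficients whose densities are bounded by $\phi$. For $d=1$, Beier, Röglin and Vöcking [1] bound the expected number of Pareto minima by $O(n^2K^2\log(K+1)\,\phi)$. For general $d$ and $K=1$, Röglin and Teng [15] obtain a polynomial bound, which Moitra and O'Donnell [13] reduce to $O_d(n^{2d}\phi^{d(d+1)/2})$. For quasiconcave densities, Brunsch and Röglin [4] prove $O_d(n^{2d}\phi^d)$, multiplied by a power of $K$ whose exponent is quadratic in $d$. For $d\ge2$, the exponent of $n$ in the lower bounds known to us [3] does not exceed $d$.

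Jiménez and Novo [11] use support functions to give sufficient conditions for strict minimality of order 2 on an arbitrary feasible set. Such minima suggest an answer in both settings. A strict minimum of order 2 is determined by its value with Hölder exponent $1/2$, and the minimal values lie on a Lipschitz surface of dimension $d$. This leads to the exponent $2d$. A general minimum $x_0$ has no quadratic margin, but it acquires one when $\eta\|x-x_0\|^2$ is added to the criteria. Up to a constant, this term is a linear perturbation of $\eta\|x\|^2$, which does not depend on $x_0$. Hence, after averaging over linear perturbations, all minima can be counted as if they were strict of order 2.

In Section 3 we use this idea to prove the dimension bound $2d$ for arbitrary bounded data, and we estimate the set of values at which strict minimality fails. In Section 4 we obtain the bound $(13n^2K^2\phi)^d$ for quasiconcave densities. A second argument removes quasiconcavity for binary problems. In Section 5 we show that the exponents of $n$, $K$ and $\phi$ are optimal when $n$ is large compared with $\log(nK\phi)$, and that $2d$ is the best box dimension bound independent of $n$.

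## 2. Notations and preliminaries

Throughout, $d\ge1$, $Y=\mathbb R^{d+1}$, and $D\subset Y$ is a closed pointed convex cone with nonempty interior. The norm $\|\cdot\|$ is Euclidean, $\mathbf 1=(1,\dots,1)\in\mathbb R^d$, and inequalities between vectors hold in every coordinate. We write $\operatorname{vol}$ for Lebesgue measure and $\mathcal H^s$ for Hausdorff measure.

For a bounded set $S\subset\mathbb R^n$, let $N_\varepsilon(S)$ be the number of cubes $z+[0,\varepsilon)^n$, $z\in\varepsilon\mathbb Z^n$, that meet $S$. The upper box dimension of $S$ is
$$\overline{\dim}_B S=\limsup_{\varepsilon\to0^+}\frac{\log N_\varepsilon(S)}{\log(1/\varepsilon)}.$$

Given a nonempty set $M\subset\mathbb R^n$ and $f:M\to Y$, we consider the problem
$$\min\{f(x):x\in M\}.$$
The space of linear maps from $\mathbb R^n$ to $Y$ is denoted by $\mathcal L$, and $f_A(x)=f(x)+Ax$ for $A\in\mathcal L$.

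**Definition 2.1.** Let $x_0\in M$.

(a) $x_0$ is a minimum, written $x_0\in\operatorname{Min}(f,M)$, if $f(x)-f(x_0)\notin-D\setminus\{0\}$ for all $x\in M$.

(b) $x_0$ is a weak minimum, written $x_0\in\operatorname{WMin}(f,M)$, if $f(x)-f(x_0)\notin-\operatorname{int}D$ for all $x\in M$.

(c) (See [10,11].) For an integer $m\ge1$, $x_0$ is a strict local minimum of order $m$, written $x_0\in\operatorname{strl}(m,f,M)$, if for some $\alpha>0$ and all $x\in M$ near $x_0$,
$$\operatorname{dist}\big(f(x_0),f(x)+D\big)\ge\alpha\|x-x_0\|^m.$$

When $D=\mathbb R^{d+1}_+$, minima are called Pareto minima.

Fix $e\in\operatorname{int}D$ and a linear functional $\lambda$, positive on $D\setminus\{0\}$, with $\lambda e=1$. Put $H=\operatorname{Ker}\lambda$ and $\pi y=y-(\lambda y)e$. We use the scalarizing function of [8],
$$\xi(y)=\min\{s\in\mathbb R: se\in y+D\}.$$
It is Lipschitz, say with constant $\Lambda$, and nondecreasing for the order given by $D$. It satisfies $\xi(0)=0$ and $\xi(y+se)=\xi(y)+s$, and $\xi(y)<0$ if and only if $y\in-\operatorname{int}D$.

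**Lemma 2.2.** *Let $x_0\in M$.*

(a) *$x_0\in\operatorname{WMin}(f,M)$ if and only if $\xi(f(x)-f(x_0))\ge0$ for all $x\in M$.*

(b) *$x_0\in\operatorname{strl}(m,f,M)$ if and only if $\xi(f(x)-f(x_0))\ge\alpha\|x-x_0\|^m$ for some $\alpha>0$ and all $x\in M$ near $x_0$.*

**Proof.** Part (a) is the last property of $\xi$. For (b), let $\delta=\operatorname{dist}(0,y+D)$. Every $y'\in y+D$ satisfies $\xi(y)\le\xi(y')\le\Lambda\|y'\|$, and $\max\{\xi(y),0\}e\in y+D$. Hence
$$\delta/\|e\|\le\max\{\xi(y),0\}\le\Lambda\delta.$$
Now take $y=f(x)-f(x_0)$. □

## 3. Minima on an arbitrary feasible set

In this section $M\subset[-R,R]^n$ and $f$ is bounded. Neither is assumed measurable. We begin with three properties of scalar problems.

**Lemma 3.1.** *Let $\psi:M\to\mathbb R$ be bounded and $\Sigma=[-L,L]^n$. For $\tau\in\mathbb R^n$ and $\eta>0$ put*
$$V(\tau)=\inf_{x\in M}\big(\psi(x)+\tau\cdot x\big),\qquad M(\tau,\eta)=\{x\in M:\psi(x)+\tau\cdot x<V(\tau)+\eta\}.$$
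*The following hold, with $C$ depending only on $n$, $R$ and $L$.*

(a) *$\int_\Sigma N_\varepsilon(M(\tau,\varepsilon^2))\,d\tau\le C$ for $0<\varepsilon\le1$.*

(b) *$\operatorname{vol}\{\tau\in\Sigma:\operatorname{diam}M(\tau,\eta)>r\}\le C\eta/r^2$ for all $\eta,r>0$.*

(c) *For almost every $\tau$ there are $\bar x\in[-R,R]^n$ and $\alpha>0$ such that $\psi(x)+\tau\cdot x\ge V(\tau)+\alpha\|x-\bar x\|^2$ for all $x\in M$.*

**Proof.** The function $V$ is concave and $R$-Lipschitz in each coordinate. For fixed $x$, the condition $x\in M(\tau,\eta)$ is open in $\tau$. So the function in (a) and the set in (b) are measurable.

(a) For $z\in\varepsilon\mathbb Z^n$, let $\Sigma_z$ be the set of $\tau\in\Sigma$ for which $M(\tau,\varepsilon^2)$ meets $z+[0,\varepsilon)^n$. The integral equals $\sum_z\operatorname{vol}\Sigma_z$.

Suppose that $\tau\in\Sigma_z$, $\tau'\in\Sigma_{z'}$ and $\tau-z=\tau'-z'$. Let $x,x'$ be corresponding points of $M$. Adding the inequalities
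$$\psi(x)+\tau\cdot x<\psi(x')+\tau\cdot x'+\varepsilon^2,\qquad \psi(x')+\tau'\cdot x'<\psi(x)+\tau'\cdot x+\varepsilon^2,$$
we obtain $(z-z')\cdot(x-x')<2\varepsilon^2$. Since $\|(x-x')-(z-z')\|\le\sqrt n\,\varepsilon$, it follows that $\|z-z'\|<(\sqrt n+2)\varepsilon$.

Thus the translates $\Sigma_z-z$ overlap with multiplicity bounded in terms of $n$. They all lie in $[-L-R-1,L+R+1]^n$, which proves (a).

(b) If the diameter exceeds $r$, there are $x,x'\in M(\tau,\eta)$ and an index $j$ with $x_j-x'_j>r/\sqrt n$. Let $h=4\eta\sqrt n/r$, and let $e_j$ be the $j$th coordinate vector. Testing $V(\tau+he_j)$ with $x'$ and $V(\tau-he_j)$ with $x$ gives
$$2V(\tau)-V(\tau+he_j)-V(\tau-he_j)>h(x_j-x_j')-2\eta>2\eta.$$
By concavity, the left side is nonnegative for every $\tau$. Its integral along a line parallel to $e_j$ is $h^2$ times the total decrease of the slope of $V$, hence at most $2Rh^2$. On each such line it therefore exceeds $2\eta$ on a set of length at most $Rh^2/\eta=16nR\eta/r^2$. Integrate over the lines meeting $\Sigma$ and sum over $j$.

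(c) By Alexandrov's theorem [7, Section 6.4], a finite concave function has a second order Taylor expansion almost everywhere. Let $\tau$ be such a point and $\bar x=\nabla V(\tau)$. Since $V$ is Lipschitz, there is $c>0$ such that
$$V(\tau+h)\ge V(\tau)+\bar x\cdot h-c\|h\|^2,\quad\forall h\in\mathbb R^n.$$
Combine this with $\psi(x)+(\tau+h)\cdot x\ge V(\tau+h)$ and take $h=(\bar x-x)/(2c)$. □

The translation in (a) is a discrete form of Minty's parametrization [12]. Part (b) is a continuous analogue of the winner gap estimate in [2]. When $\bar x$ is a minimizer, the quadratic function in (c) is a support of the kind used in [11, Theorem 5.1].

We now return to the vector problem. For $A\in\mathcal L$ and $t\in H$ define
$$\psi_{A,t}(x)=\xi(f_A(x)-t),\qquad V(A,t)=\inf_M\psi_{A,t},$$
$$M(A,t,\eta)=\{x\in M:\psi_{A,t}(x)<V(A,t)+\eta\}.$$
The function $V$ is Lipschitz. We call $\pi f_A(x_0)$ the *level* of $x_0$. If $x_0\in\operatorname{WMin}(f_A,M)$ has level $t$, then Lemma 2.2(a) gives
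$$f_A(x_0)=t+V(A,t)e,\qquad \psi_{A,t}(x)-V(A,t)=\xi\big(f_A(x)-f_A(x_0)\big).\tag{3.1}$$

Fix a ball $\mathcal B\subset\mathcal L$. Adding the map $x\mapsto(\tau\cdot x)e$ to $A$ adds $\tau\cdot x$ to $\psi_{A,t}(x)$. Hence Lemma 3.1 and Fubini's theorem give, uniformly in $t$,
$$\int_{\mathcal B}N_\varepsilon\big(M(A,t,\varepsilon^2)\big)\,dA\le C,\tag{3.2}$$
$$\operatorname{vol}\{A\in\mathcal B:\operatorname{diam}M(A,t,\eta)>r\}\le C\eta/r^2.\tag{3.3}$$

For $A\in\mathcal B$, all levels lie in one bounded subset of $H$. So for $0<\eta\le1$ there is a set $\Gamma_\eta\subset H$ of at most $C\eta^{-d}$ points such that every level $t$ is within $\eta/(4\Lambda)$ of some $t'\in\Gamma_\eta$. Then $|\psi_{A,t}-\psi_{A,t'}|\le\eta/4$, and consequently
$$M(A,t,\eta/2)\subset M(A,t',\eta).\tag{3.4}$$

**Theorem 3.2.** *Let $M\subset\mathbb R^n$ and $f:M\to Y$ be bounded. For almost every $A\in\mathcal L$, the set $\operatorname{WMin}(f_A,M)$ has finite $\mathcal H^{2d}$ measure and*
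$$\overline{\dim}_B\operatorname{WMin}(f_A,M)\le2d.$$

**Proof.** It suffices to consider $A\in\mathcal B$. For $\varepsilon=2^{-j}$ put
$$F_j(A)=\varepsilon^{2d}\sum_{t\in\Gamma_{\varepsilon^2}}N_\varepsilon\big(M(A,t,\varepsilon^2)\big).$$
By (3.1) and (3.4), $N_\varepsilon(\operatorname{WMin}(f_A,M))\le\varepsilon^{-2d}F_j(A)$. By (3.2), the integrals of the $F_j$ over $\mathcal B$ are bounded.

Therefore $\sum_jj^{-2}F_j(A)<\infty$ for almost every $A$, which gives the dimension bound. By Fatou's lemma, $\liminf_jF_j(A)<\infty$ for almost every $A$, which gives the finiteness of the measure. □

The next theorem shows that the conclusion of the second order conditions in [11] holds at almost every minimal value.

**Theorem 3.3.** *Let $M\subset\mathbb R^n$ and $f:M\to Y$ be bounded, and put*
$$E_m(A)=f_A\big(\operatorname{WMin}(f_A,M)\setminus\operatorname{strl}(m,f_A,M)\big).$$
*For almost every $A\in\mathcal L$:*

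(a) *$\mathcal H^d(E_2(A))=0$;*

(b) *for every $m\ge3$, the Hausdorff dimension of $E_m(A)$ is at most $d-1+2/m$.*

**Proof.** By (3.1), $E_m(A)$ is a Lipschitz image of $\pi E_m(A)$, so it suffices to estimate the latter.

(a) Let $G$ be the set of pairs $(A,t)$ for which there are $k\in\mathbb N$ and $\bar x\in[-R,R]^n$ such that
$$\psi_{A,t}(x)\ge V(A,t)+\|x-\bar x\|^2/k,\quad\forall x\in M.$$
By compactness of the cube, $G$ is a countable union of closed sets. By Lemma 3.1(c) and Fubini's theorem, its complement is null. So for almost every $A$ we have $(A,t)\in G$ for almost every $t$.

If a weak minimum $x_0$ has such a level, then (3.1) forces $x_0=\bar x$. Lemma 2.2(b) then gives $x_0\in\operatorname{strl}(2,f_A,M)$.

(b) Let $A\in\mathcal B$ and $\eta_j=2^{-jm}$. Let $\Delta_j(A)$ be the set of $t'\in\Gamma_{\eta_j}$ with $\operatorname{diam}M(A,t',\eta_j)>2^{-j}$. By (3.3),
$$\int_{\mathcal B}|\Delta_j(A)|\,dA\le C\eta_j^{-(d-1+2/m)}.$$
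Hence, for almost every $A$, the series $\sum_j|\Delta_j(A)|\eta_j^s$ converges for all rational $s>d-1+2/m$.

Let $x_0$ be a weak minimum of level $t$ that is not strict of order $m$. By Lemma 2.2(b), for infinitely many $j$ there is $x\in M$ with
$$2^{-j}<\|x-x_0\|\le2^{1-j},\qquad \xi\big(f_A(x)-f_A(x_0)\big)<\eta_j/2.$$
For these $j$, (3.1) and (3.4) show that $t$ is within $\eta_j/(4\Lambda)$ of $\Delta_j(A)$. Thus $\mathcal H^s(\pi E_m(A))$ is bounded by a constant times every tail of the series, and so it is zero. □

**Remark 3.4.** Let $M$ be arbitrary and $f$ locally bounded. Every local weak minimum is a weak minimum on the intersection of $M$ with a rational open ball on which $f$ is bounded. Hence, for almost every $A$, the local weak minima have Hausdorff dimension at most $2d$, and Theorem 3.3 holds for them as well.

## 4. The number of minima of an integer problem

The constants in Section 3 depend on $n$ and on a bound for $f$. We now make the dependence on $n$ explicit and leave one criterion unrestricted and unperturbed. The model is that of [4,13].

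**Definition 4.1.** Let $K\ge1$ be an integer. A *$\phi$-perturbed problem* consists of a set $M\subset\{0,\dots,K\}^n$, a function $f_0:M\to\mathbb R$, and a random $d\times n$ matrix $A$ whose entries are independent, with densities supported in $[-1,1]$ and bounded by $\phi$. We denote by $P$ the number of Pareto minima of $x\mapsto(f_0(x),Ax)$ on $M$.

Necessarily $\phi\ge1/2$. A density $\rho$ is *quasiconcave* if all the sets $\{\rho>s\}$ are intervals. Both proofs below use only the following property of a Pareto minimum $x$:
$$x'\in M,\quad Ax'<Ax\quad\Longrightarrow\quad f_0(x')>f_0(x).\tag{4.1}$$

**Theorem 4.2.** *For every $\phi$-perturbed problem with quasiconcave densities,*
$$\mathbb E P\le(13\,n^2K^2\phi)^d.$$

**Proof.** Translating $M$ does not change $P$. We may therefore assume that $M\subset[-K/2,K/2]^n$, with distinct points at distance at least 1. Let $\eta=1/(2nK\phi)$.

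For a $d\times n$ matrix $B$ and $y\in\mathbb R^d$, put
$$F(B,y)=\{x\in M:Bx+\eta\|x\|^2\mathbf 1<y\}.$$
Let $W_x$ be the set of pairs $(B,y)$ for which $x$ is the unique minimizer of $f_0$ on $F(B,y)$. The sets $W_x$, $x\in M$, are Borel and pairwise disjoint.

Fix $x\in M$. For a matrix $A$ and $s\in(0,\eta)^d$, define
$$B=A-2\eta\mathbf 1x^{T},\qquad y=Ax-\eta\|x\|^2\mathbf 1+s.\tag{4.2}$$
The affine map $(A,s)\mapsto(B,y)$ preserves volume, and
$$Bx'+\eta\|x'\|^2\mathbf 1-y=A(x'-x)+\eta\|x'-x\|^2\mathbf 1-s,\quad\forall x'\in M.$$
Hence $x\in F(B,y)$, and every other $x'\in F(B,y)$ satisfies $A(x'-x)<s-\eta\mathbf 1<0$. By (4.1), $(B,y)\in W_x$ whenever $x$ is a Pareto minimum for $A$.

If the entries of $A$ lie in $[-1,1]$, then $y$ lies in the cube
$$Q=[-nK/2-\eta nK^2/4,\ nK/2+\eta]^d.$$
Let $\rho_{ki}$ be the density of $A_{ki}$, and let $\rho^*_{ki}(b)=\sup_{|u|\le\eta K}\rho_{ki}(b+u)$. Passing from $\rho_{ki}$ to $\rho^*_{ki}$ lengthens each nonempty superlevel interval by $2\eta K$. Therefore
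$$\int\rho^*_{ki}\le1+2\eta K\phi=1+1/n.$$
In (4.2) we have $|A_{ki}-B_{ki}|\le\eta K$. So the joint density at $A$ is at most $\rho^*(B)=\prod_{k,i}\rho^*_{ki}(B_{ki})$, and the change of variables gives
$$\eta^d\,\mathbb P(x\text{ is a Pareto minimum})\le\int_{W_x\cap\{y\in Q\}}\rho^*(B)\,dB\,dy.$$

Summing over $x$ and using disjointness, we obtain
$$\mathbb EP\le\eta^{-d}\operatorname{vol}(Q)\,(1+1/n)^{nd}\le\exp(d)\,\big(2n^2K^2\phi+nK^2/4+1\big)^d.$$
Since $\phi\ge1/2$, the expression in parentheses is at most $\frac92n^2K^2\phi$. □

Compared with [4], the exponent of $K$ is linear in $d$. For $d=1$ and quasiconcave densities, the theorem also removes the logarithm from the bound of [1] quoted in the introduction.

To treat arbitrary bounded densities we need a combinatorial lemma. A set $S\subset\{0,1\}^n$ *shatters* $I\subset\{1,\dots,n\}$ if every $u\in\{0,1\}^I$ is the restriction $x_I$ of some $x\in S$.

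**Lemma 4.3** (Pajor [14]). *Every $S\subset\{0,1\}^n$ shatters at least $|S|$ subsets of $\{1,\dots,n\}$.*

**Theorem 4.4.** *For every $\phi$-perturbed problem with $K=1$,*
$$\mathbb EP\le(17\,n^2\phi)^d.$$

**Proof.** Let $\eta=1/(2n\phi)$, and let $a_1,\dots,a_n$ be the columns of $A$. With $\min\emptyset=+\infty$, define for $y\in\mathbb R^d$
$$w(y)=\min\{f_0(x):x\in M,\ Ax\le y\},$$
$$S(y)=\{x\in M:Ax\le y+\eta\mathbf 1,\ f_0(x)<w(y)\}.$$
By (4.1), a Pareto minimum $x$ belongs to $S(y)$ for all $y\in Ax-(0,\eta)^d$. Put $\Omega=A(M)-(0,\eta)^d$. By Lemma 4.3,
$$\eta^dP\le\int_\Omega|S(y)|\,dy\le\sum_I\operatorname{vol}\{y\in\Omega:S(y)\text{ shatters }I\}.\tag{4.3}$$

Fix $I$. For $u\in\{0,1\}^I$ put $A_Iu=\sum_{i\in I}u_ia_i$ and
$$w_u(z)=\min\Big\{f_0(x):x\in M,\ x_I=u,\ \sum_{i\notin I}x_ia_i\le z\Big\}.$$
These functions are nonincreasing and depend only on the columns outside $I$. Moreover, $w(y)=\min_uw_u(y-A_Iu)$.

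Suppose that $y\in\Omega$ and $S(y)$ shatters $I$. Choose $u$ attaining the last minimum, and put $z=y-A_Iu$. Then $z\in Z=[-n-\eta,n]^d$. For $i\in I$, let $u^i$ be $u$ with its $i$th coordinate changed, and let $v_i=z-(1-2u_i)a_i$, so that $v_i=y-A_Iu^i$. We have
$$w_{u^i}(v_i)\ge w_u(z)>w_{u^i}(v_i+\eta\mathbf 1),\quad\forall i\in I.\tag{4.4}$$
The first inequality follows from the choice of $u$. The second holds because some point of $S(y)$ restricts to $u^i$. Hence the term of (4.3) indexed by $I$ is at most
$$\sum_{u\in\{0,1\}^I}\operatorname{vol}\{z\in Z:\text{(4.4) holds}\}.$$

Now fix $u$, $z$ and the columns outside $I$. The $i$th condition in (4.4) says that $v_i\notin U_i$ and $v_i+\eta\mathbf 1\in U_i$, where $U_i=\{w_{u^i}<w_u(z)\}$. This is a fixed set with $U_i+\mathbb R^d_+\subset U_i$.

Pass from $v_i$ to $v_i+\eta\mathbf 1$ one coordinate at a time. At one of the $d$ steps we enter $U_i$. Given the other coordinates of $a_i$, entering at step $k$ confines $A_{ki}$ to an interval of length $\eta$. So the $i$th condition has probability at most $d\eta\phi$.

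The conditions involve different columns and are therefore independent. By Fubini's theorem,
$$\eta^d\,\mathbb EP\le(2n+\eta)^d\sum_I(2d\eta\phi)^{|I|}=(2n+\eta)^d(1+d/n)^n.$$
Thus $\mathbb EP\le\exp(d)(4n^2\phi+1)^d\le(17n^2\phi)^d$. □

The comparison with the best point below a threshold goes back to [1]. Theorem 4.4 lowers the exponent of $\phi$ in [13] from $d(d+1)/2$ to $d$, with no assumption on the shape of the densities.

## 5. Sharpness of the exponents

Theorem 5.1 gives the lower bound for integer problems, and Theorem 5.3 the one for box dimension. The first proof changes variables with small reduced cost, a device used by Dyer and Frieze [6] to estimate integrality gaps.

**Theorem 5.1.** *Let $n\ge2$, $\phi\ge1$ and $k=\lceil d\log_2(nK\phi)\rceil$, and suppose that $n\ge64dk$. There is a $\phi$-perturbed problem with $M=\{0,\dots,K\}^n$, a separable convex quadratic $f_0$, and uniform densities on intervals of length $1/\phi$, such that*
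$$\mathbb EP\ge\frac18\left(\frac{n^2K^2\phi}{2^{16}d^3k^3}\right)^d.$$

**Proof.** *Step 1: the problem.* For $i=1,\dots,n$, take $b_i,\zeta_i\in\mathbb R^d$ and $\gamma_i\in\mathbb R$, with all coordinates independent and uniform on $[-1/2,1/2]$. Let $A$ have columns $a_i=b_i+\zeta_i/\phi$, and put
$$f_0(x)=\kappa\sum_i(x_i-K/2-\gamma_i)^2-\sum_i(\mathbf 1\cdot b_i)x_i,\qquad\kappa=\frac{4d}{K\phi}.$$
For fixed $(b_i,\gamma_i)_i$ this is a problem of the required kind. It therefore suffices to prove the bound with the expectation taken over all the variables. In that distribution the entries of $A$ are independent, with densities bounded by 1.

For $\theta\in[0,1]^d$, completing the square gives
$$\Psi_\theta(x):=f_0(x)+(\mathbf 1+\theta/\phi)\cdot Ax=\kappa\|x-s(\theta)\|^2+\text{const},$$
where
$$s_i(\theta)=\frac K2+\gamma_i-\frac K{8d}(\mathbf 1\cdot\zeta_i+\theta\cdot a_i)\in[-1/4,K+1/4].$$
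Thus $\Psi_\theta$ is minimized on $M$ by the integer vector $x(\theta)$ nearest to $s(\theta)$. Because of the terms $\gamma_i$, for fixed $\theta$ the fractional parts of the $s_i(\theta)$ are independent, uniform, and independent of $A$.

*Step 2: many minima for each $\theta$.* Call $i$ *loose* if the fractional part of $s_i(\theta)$ is within $2k/n$ of $1/2$. The number of loose indices is binomial with mean $4k$. By Chebyshev's inequality, it is at least $k$ with probability at least $1/2$.

In that case let $J$ consist of the first $k$ loose indices. For $I\subset J$, obtain $x^I$ from $x(\theta)$ by moving each coordinate $i\in I$ to the integer second nearest to $s_i(\theta)$. Since $2k/n<1/4$, we have $x^I\in M$. Each move increases $\Psi_\theta$ by at most $4\kappa k/n$, so
$$\Psi_\theta(x^I)\le\min_M\Psi_\theta+\delta,\qquad\delta=\frac{16dk^2}{nK\phi}\le\frac k4.$$

Let $\hat x^I$ be the lexicographically first Pareto minimum that is at least as good as $x^I$ in every criterion. All weights in $\Psi_\theta$ are at least 1, and therefore
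$$0\le Ax^I-A\hat x^I\le\delta\mathbf 1.\tag{5.1}$$
Put $\mathcal P_\theta=\{\hat x^I:I\subset J\}$. If fewer than $k$ indices are loose, put $\mathcal P_\theta=\emptyset$.

Condition on fractional parts for which $J$ is defined. They determine $J$ and the signs of the moves. For $I\ne I'$, the vector $A(x^I-x^{I'})$ is then a nonempty signed sum of independent columns, so its density is at most 1. By (5.1), the probability that $\hat x^I=\hat x^{I'}$ is at most $(2\delta)^d$.

Let $Z$ be the number of ordered pairs $(I,I')$ with $\hat x^I=\hat x^{I'}$. Since $2^{-k}\le(nK\phi)^{-d}\le(2\delta)^d$, its conditional mean is at most
$$2^k+4^k(2\delta)^d\le2\cdot4^k(2\delta)^d.$$
By the Cauchy–Schwarz inequality, $|\mathcal P_\theta|\ge4^k/Z$. Jensen's inequality now yields
$$\mathbb E|\mathcal P_\theta|\ge\tfrac14(2\delta)^{-d}.\tag{5.2}$$

*Step 3: separation.* Let $h=2^{11}d^2k/(nK)$ and $\Theta=h\mathbb Z^d\cap[0,1]^d$. Then $h^{-d}\le|\Theta|\le(nK)^d\le2^k$. For distinct $\theta,\theta'\in\Theta$, put $\omega=(\theta-\theta')/\|\theta-\theta'\|_\infty$ and consider
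$$\omega\cdot\big(Ax(\theta')-Ax(\theta)\big)=\sum_i(\omega\cdot a_i)\big(x_i(\theta')-x_i(\theta)\big).\tag{5.3}$$
The terms are independent. They are nonnegative, because $s_i(\theta')-s_i(\theta)$ has the sign of $\omega\cdot a_i$ and rounding is monotone.

Since $\omega$ has a coordinate equal to $\pm1$, we have $|\omega\cdot a_i|\ge1/4$ with probability at least $1/2$. In that event,
$$|s_i(\theta')-s_i(\theta)|\ge Kh/(32d)=64dk/n.$$
Averaging over $\gamma_i$, the two roundings then differ with probability at least $64dk/n$. So each term of (5.3) is at least $1/4$ with probability at least $32dk/n$.

By (5.1), every $\hat x\in\mathcal P_\theta$ satisfies $\|A\hat x-Ax(\theta)\|_\infty\le k+\delta\le2k$. If $\mathcal P_\theta$ meets $\mathcal P_{\theta'}$, the sum (5.3) is therefore at most $4dk$, and at most $16dk$ of its terms reach $1/4$. By Chernoff's inequality, a binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $\exp(-\mu/8)$. Hence
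$$\mathbb E|\mathcal P_\theta\cap\mathcal P_{\theta'}|\le2^k\exp(-4dk).$$

*Step 4: conclusion.* Subtracting the pairwise intersections and using (5.2), we get
$$\mathbb EP\ge|\Theta|\Big(\tfrac14(2\delta)^{-d}-4^k\exp(-4dk)\Big).$$
The hypotheses imply $k\ge2$, and $2\delta\le2^k$. Thus
$$(2\delta)^d4^k\exp(-4dk)\le\big(8\exp(-4)\big)^{dk}\le1/8.$$
It follows that $\mathbb EP\ge\frac18(2\delta h)^{-d}$, which is the asserted bound. □

For $K=1$ the function $f_0$ is affine on $M$, so the lower bound already occurs with linear criteria. Together with Theorem 4.4, it gives the following result.

**Corollary 5.2.** *Fix $d\ge1$ and $\phi\ge1$. The supremum of $\mathbb EP$ over all $\phi$-perturbed problems in $n$ binary variables is $n^{2d+o(1)}$ as $n\to\infty$.*

We turn to the bound of Theorem 3.2, for a general ordering cone $D$ as in Section 2.

**Theorem 5.3.** *Let $n\ge d$. There are a compact set $M\subset\mathbb R^n$ and a continuous function $f:M\to Y$ such that, for every $A\in\mathcal L$ with $\|A\|\le1$,*
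$$\overline{\dim}_B\operatorname{Min}(f_A,M)\ge\frac{2dn}{n+d}.$$

**Proof.** It suffices to obtain the conclusion for $\|A\|\le a$, with some $a>0$, and then replace $f$ by $f/a$. Below, $c$ and $C$ denote positive constants independent of $r$ and $A$.

*Step 1: a finite set meeting thin ellipsoids.* For small $r>0$, let $\mathcal E_r$ be the family of ellipsoids with center of norm at most $1/2$, with $d$ semiaxes equal to $r^2$ and $n-d$ equal to $r$. Define $\rho=\rho(r)$ by
$$1/\rho=\Big\lceil\big(r^{-(n+d)}\log^2(1/r)\big)^{1/n}\Big\rceil.$$
Choose one point uniformly and independently in each grid cube of side $\rho$ in $[-1,1)^n$. A subset of this cube of volume $\nu$ is missed with probability at most $\exp(-\nu/\rho^n)$.

Write a member of $\mathcal E_r$ as $u_0+G\mathbb B$, where $\mathbb B$ is the unit ball and $\|G^{-1}\|=r^{-2}$. Round the entries of $u_0$ and $G$ to multiples of $r^3$. For small $r$, the resulting ellipsoid $\tilde u_0+\frac12\tilde G\mathbb B$ lies in the original one and has volume at least $cr^{n+d}$.

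There are at most $r^{-C}$ rounded ellipsoids, and each is missed with probability at most $\exp(-c\log^2(1/r))$. Hence, for small $r$, there is a set $U_r$ with one point in each grid cube that meets every member of $\mathcal E_r$.

*Step 2: minima on $U_r$.* Let $T:\mathbb R^n\to H$ be linear and onto, and let $q(u)=Tu+\|u\|^2e$. Put $T_A=T+\pi A$ and $u_A=-\frac12(\lambda A)^T$. Choose $a,b>0$ such that, for $\|A\|\le a$, the map $T_A$ is onto $H$, $\|u_A\|\le1/4$, and $\|T_Av\|\ge b\|v\|$ on $(\operatorname{Ker}T_A)^\perp$.

Write $u=u_A+v+z$, with $v\in(\operatorname{Ker}T_A)^\perp$ and $z\in\operatorname{Ker}T_A$. Then
$$q_A(u)=T_Av+\big(\|v\|^2+\|z\|^2\big)e+\text{const}.$$
Since $\lambda$ is positive on $D\setminus\{0\}$, there is $\beta>0$ with $\|\pi y\|\le\beta\lambda y$ for all $y\in D$. If $u'=u_A+v'+z'$ satisfies $q_A(u)-q_A(u')\in D$, it follows that
$$b\|v-v'\|\le\beta\big(\|v\|^2-\|v'\|^2+\|z\|^2\big)\le\beta\big(2\|v\|\,\|v-v'\|+\|z\|^2\big).$$
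When $\|v\|\le b/(4\beta)$, this gives
$$\|v-v'\|\le C_0\|z\|^2,\qquad C_0=2\beta/b.\tag{5.4}$$

In the $d$-dimensional space $(\operatorname{Ker}T_A)^\perp$, choose at least $cr^{-2d}$ points $v_0$ of norm at most $\min\{1/4,b/(8\beta)\}$, at mutual distances greater than $2(C_0+1)r^2$. By Step 1, for each $v_0$ there is $u\in U_r$ with $\|v-v_0\|\le r^2$ and $\|z\|\le r$.

Since $U_r$ is finite, some $u'\in\operatorname{Min}(q_A,U_r)$ satisfies $q_A(u)-q_A(u')\in D$. For small $r$, (5.4) gives $\|v'-v_0\|\le(C_0+1)r^2$. These minima are therefore distinct, and
$$|\operatorname{Min}(q_A,U_r)|\ge cr^{-2d}.\tag{5.5}$$

*Step 3: combining the scales.* For all large $j$, put $s_j=4^{-j}$, $r_j=2^{-j^2}$ and $M_j=s_j(3e_1+U_{r_j})$. These sets are disjoint, and $M=\{0\}\cup\bigcup_jM_j$ is compact. For $w\in H$, define
$$f(0)=0,\qquad f\big(s_j(3e_1+u)\big)=s_j\big(q(u)+w\big),\quad u\in U_{r_j}.$$
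The function $f$ is continuous. For $\|A\|\le a$, the values of $f_A$ on $M_j$ lie within $Cs_j$ of $s_jw$, with $C$ independent of $w$.

Since $H\cap D=\{0\}$, we can choose $w$ with $\operatorname{dist}(\pm w,D)>2C$. For $i\ne j$ we have $s_i+s_j\le2|s_i-s_j|$. So the values on $M_j$ are incomparable with those on $M_i$ and with $f_A(0)$.

On $M_j$, the function $f_A$ equals $s_jq_A(u)$ plus a constant. By (5.5), $\operatorname{Min}(f_A,M)$ therefore meets at least $cr_j^{-2d}$ grid cubes of side $\varepsilon_j=s_j\rho(r_j)$. Finally,
$$\frac{\log(1/\varepsilon_j)}{\log(1/r_j)}\to\frac{n+d}{n},$$
which proves the result. □

Letting $n\to\infty$, we see that no number smaller than $2d$ can serve in Theorem 3.2 for all $n$. We do not determine the best bound for a fixed $n$, or the best bound for Hausdorff dimension. For integer problems, we leave open the logarithmic gap between Theorems 4.2 and 5.1, and whether quasiconcavity can be dropped when $K>1$.
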